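# Hiding a ranked community by correcting its upsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted ranked subgraph model of Kunisky, Spielman, Wein and Yu, a random directed graph of density $p$ on $n$ vertices contains about $k$ vertices whose mutual edges follow a hidden ranking with probability $\frac12+q$. Such a community can often be detected when it is far too weak to be recovered. We ask whether it can be concealed by a *helpful* adversary, who may only reverse community edges that contradict the ranking. We show that it can, and that this closes the detection-recovery gaps of the model. In the log-density setting, robust detection and robust recovery have the same sharp statistical threshold, $pq^2k=\log(n/k)$. Below it, helpful reversals bring the graph within vanishing total variation distance of the null model. Inside the statistical gap, they do so with as few reversals, up to a constant, as an unrestricted adversary needs. Computationally, we turn any efficient robust test into an efficient algorithm for recovering a community whose ranking is known. For tournaments, this determines the robust computational threshold under the planted dense subgraph recovery conjecture. Finally, for a ranking of an entire tournament, helpful reversals raise the detection threshold from $q=n^{-3/4}$ to $q=n^{-1/2+o(1)}$.

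## 1 Introduction

This paper asks whether a hierarchy can be concealed by making it stricter.

Suppose that some players in a league have a pecking order, so that the higher-ranked of two such players is slightly more likely to win. They would like nobody to learn that this order exists. Their only means is to overturn results among themselves in which the lower-ranked player won. Each such change strengthens the pattern they want to hide. Can they succeed anyway?

We work in the *planted ranked subgraph (PRS) model* of Kunisky, Spielman, Wein and Yu [KSWY24]. Under the null model $\mathcal Q$, each pair of vertices in $[n]$ independently carries an edge with probability $p$, directed uniformly at random. The planted model $\mathcal P$ is sampled as follows.

1. Put each vertex in the community $S$ independently with probability $k/n$.
2. Draw a uniform permutation $\sigma$ of $[n]$, and say that $i$ is *above* $j$ if $\sigma(i)<\sigma(j)$. Only the order induced on $S$ matters.
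3. Draw edges as under $\mathcal Q$, except that an edge inside $S$ points from the higher vertex to the lower one with probability $\frac12+q$.

A main finding of [KSWY24] is that detecting $S$ can be much easier than recovering it, both statistically and computationally. The test responsible measures the spread of the vertices' win counts.

A helpful change can work against this test. If a vertex with many wins has beaten a superior with few, then overturning that result narrows the spread. Defeating one test proves little, since the changes might leave other traces. We show that all tests can be defeated at once, right up to the recovery threshold.

### 1.1 Robust Detection and Recovery

We identify a directed graph with its skew-symmetric adjacency matrix, whose $(i,j)$ entry is $1$ for an edge from $i$ to $j$. We write $Y^\circ$ for the original sample and $Y$ for the observed one.

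**Definition 1.1 (Helpful adversary).** An *upset* is an edge inside $S$ that points from the lower vertex to the higher one. A *helpful adversary* $\mathcal A$ is a randomized map that receives $(Y^\circ,S,\sigma)\sim\mathcal P$ and produces $Y$ by reversing some upsets. The law of $Y$ is denoted $\mathcal P^{\mathcal A}$.

**Definition 1.2 (Robust detection and recovery).** The *robust error* of a $\{0,1\}$-valued test $T$ is
$$\mathcal Q[T=1]+\sup_{\mathcal A}\mathcal P^{\mathcal A}[T=0].$$
The test achieves *robust strong detection* if this tends to $0$, and *robust weak detection* if its limit superior is less than $1$.

An estimator $(\hat S,\hat\sigma)$ achieves *robust strong recovery* if, uniformly over $\mathcal A$, we have $\mathbb E|\hat S\triangle S|=o(k)$ and the expected number of pairs in $S\cap\hat S$ ordered differently by $\sigma$ and $\hat\sigma$ is $o(k^2)$.

### 1.2 Main Results: Log-Densities

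In the *log-density setting* we take
$$q=n^{-\alpha+o(1)},\qquad k=n^\beta,\qquad p=n^{-\gamma},$$
with $\alpha,\beta\in(0,1)$ and $\gamma\in[0,1)$. The table gives the value of $\beta$ above which each task is feasible.

| Task | No adversary [KSWY24] | Helpful adversary |
|---|---|---|
| Statistical detection | $\min\{2\alpha+\gamma,\ \frac23\alpha+\frac13\gamma+\frac12\}$ | $2\alpha+\gamma$ |
| Statistical recovery | $2\alpha+\gamma$ | $2\alpha+\gamma$ |
| Computational detection | $\frac23\alpha+\frac13\gamma+\frac12$ | $\alpha+\frac12\gamma+\frac12$ |
| Computational recovery | $\alpha+\frac12\gamma+\frac12$ | $\alpha+\frac12\gamma+\frac12$ |

The computational lower bounds of [KSWY24] concern low-degree polynomials. Ours rest on Conjecture 1.5 below. Our statistical results are unconditional and identify the leading constant.

**Theorem 1.3 (Robust statistical threshold).** Fix $\varepsilon\in(0,1)$. In the log-density setting:

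- If $pq^2k\ge(1+\varepsilon)\log(n/k)$, then robust strong detection and robust strong recovery are statistically possible.
- If $pq^2k\le(1-\varepsilon)\log(n/k)$, then some helpful adversary achieves $d_{\mathrm{TV}}(\mathcal P^{\mathcal A},\mathcal Q)=n^{-\omega(1)}$. Moreover, even without an adversary, every estimator has $\mathbb E|\hat S\triangle S|\ge(1-o(1))k$.

Without an adversary, a quadratic polynomial detects the community once $pq^2k^3\gg n^{3/2}$. So when $\beta>3/4$, helpful changes raise the smallest detectable $q$ by the polynomial factor $n^{\beta-3/4+o(1)}$.

The next result shows that the restriction to helpful changes costs the adversary only a constant factor. Put
$$B:=p^{3/2}q^2k^3/\sqrt n .$$

**Theorem 1.4 (Cost of hiding).** In the log-density setting, suppose that $pq^2k\le(1-\varepsilon)\log(n/k)$ and $pq^2k^3=\omega(n^{3/2})$.

- The adversary of Theorem 1.3 reverses $O(B)$ edges in expectation.
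- There is a constant $c>0$ such that any adversary reversing at most $cB$ edges in expectation, anywhere and in either direction, leaves total variation distance at least $\frac12$ from $\mathcal Q$ for large $n$.

Here $B=o(pqk^2)$, so the adversary raises the community's average bias by only a factor $1+o(1)$.

For the computational question, define the *known-order model* $\mathcal K(n,K,p,\nu)$. The set $S$ is a uniform $K$-subset of $[n]$. Each pair independently shows $0$ with probability $1-p$, and otherwise shows a sign. The sign has mean $\nu$ inside $S$ and mean $0$ elsewhere. This is the PRS model with $|S|=K$ and $q=\nu/2$, after $\sigma$ is disclosed and each edge is recorded as agreeing or disagreeing with it.

**Conjecture 1.5.** Let $K=\lceil n^{\beta'}\rceil$ with $\frac12<\beta'<1$, let $p=n^{-\gamma+o(1)}$, and let $\nu=n^{-\alpha+o(1)}$. If $\beta'<\alpha+\frac12\gamma+\frac12$, then no randomized polynomial-time algorithm recovers $S$ exactly with high probability in $\mathcal K(n,K,p,\nu)$.

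For $p=1$, this is the planted dense subgraph recovery conjecture with densities $\frac{1+\nu}2$ and $\frac12$; see [CX16] and [BJ23, Conjecture 2]. It is supported by the low-degree bounds of [SW22]. For $p<1$, it is the censored version of that conjecture, which is a separate assumption.

**Theorem 1.6 (Robust computational threshold).** In the log-density setting:

- If $\beta>\alpha+\frac12\gamma+\frac12$, then robust strong detection and robust strong recovery are possible in polynomial time.
- Suppose a randomized polynomial-time test achieves robust weak detection. Then, for every $\beta'\in(\beta,1)$, a randomized polynomial-time algorithm recovers $S$ exactly with high probability in $\mathcal K(n,\lceil n^{\beta'}\rceil,p',\nu)$, for some $p'=\min\{1,\Theta(p\log n)\}$ and $\nu=\Theta(q\log^2n)$.

Consequently, under Conjecture 1.5, robust weak detection is impossible in polynomial time if $\beta<\alpha+\frac12\gamma+\frac12$.

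The reduction itself is unconditional and uses the test as a black box.

### 1.3 Main Results: Extreme Parameter Scalings

Now let $p=1$ and $k=n$, so that a whole tournament is ranked. Without an adversary, the detection threshold is $q\asymp n^{-3/4}$. The top eigenvalue of the Hermitian matrix $\mathbf iY$ separates from its null value, to leading order, only at $q=\frac\pi4n^{-1/2}$ [KSWY24, Theorems 1.9 and 1.10]. Among robust tests, this spectral test turns out to be nearly optimal.

**Theorem 1.7 (Hiding a global ranking).** Let $p=1$ and $k=n$. There is a constant $c>0$ such that:

- If $q\ge(\frac\pi2+\varepsilon)n^{-1/2}$ for a fixed $\varepsilon>0$, then thresholding $\lambda_{\max}(\mathbf iY)$ achieves robust strong detection.
- If $q\le c/\sqrt{n\log n}$, then a helpful adversary brings the tournament within total variation distance $O(1/n)$ of uniform, using $O(q^2n^{5/2})$ reversals in expectation. If also $q=\omega(n^{-3/4})$, this number is optimal up to a constant among all adversaries.

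We do not know whether the factor $\sqrt{\log n}$ between these two bounds can be removed.

### 1.4 Related Work

Monotone adversaries go back to Blum and Spencer [BS95] and Feige and Kilian [FK01]. Moitra, Perry and Wein [MPW16] showed that helpful changes can move a statistical threshold. Their example is recovery in the sparse block model, where the shift is by a constant factor.

The closest results on detection concern undirected graphs. Brennan and Bresler [BB20] showed, under a partite planted clique conjecture, that semirandom dense subgraph detection is hard up to the conjectured recovery threshold. Elimelech and Huleihel [EH25] showed that an adversary can make sparse planted subgraphs statistically undetectable. In both works the adversary deletes edges *outside* the planted structure. Ours leaves the background untouched and only strengthens the structure. Its undirected counterpart would add edges inside the community, which cannot hurt the edge-count test. So the detection-recovery gap of a dense community survives such changes, while that of a ranked community does not.

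In ranking, it is common to allow fixed comparison probabilities of at least $\frac12+q$, as in [MWR18]. Yang, Chen, Orecchia and Ma [YCOM24] consider an adversary who adds comparisons. Both works concern estimation.

Several of our tools are borrowed. Balancing a private signal against the public posterior resembles the behavior of the informed trader in Kyle's model [Kyl85], and our criterion for its success is a form of differential privacy [DR14]. Steering a test through its Doob martingale is familiar from biased sources and tampering attacks [SV86, EMM20]. The constant in Theorem 1.3 is the recovery constant of Hajek, Wu and Xu [HWX17] for the known-order model, and Proposition 4.1 is a tail-bound version of the all-or-nothing phenomenon [NZ20]. Cloning a sample is a device from [BBH18]. Our convex program is analyzed in the manner of [FK01, CX16, MPW16].

## 2 Notations

For $h\in[-1,1]$, let $D_p(h)$ be the law with mass $1-p$ at $0$ and mass $p(1\pm h)/2$ at $\pm1$. Its density with respect to $D_p(0)$ is $1+hy$. We write $\mu:=2q$.

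List the pairs of vertices as $f_1,\dots,f_N$. If $f_t=\{i,j\}$ with $i<j$, put $Y_t=Y_{ij}$ and $\theta_t=\mathbf 1\{f_t\subseteq S\}$. Let $s_t=1$ if $i$ is above $j$, and $s_t=-1$ otherwise. Given $(S,\sigma)$, the entries $Y^\circ_t\sim D_p(\theta_ts_t\mu)$ are independent. We say that $Z$ has *bias $\kappa$ on $S$* if, given $S$, the entries $Z_t\sim D_p(\theta_t\kappa)$ are independent.

We write $\ell=|S|$, and call $\ell$ *typical* if $|\ell-k|\le k^{2/3}$. This fails with probability $n^{-\omega(1)}$. The operator, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_1$. Logarithms are natural. The constants $c,C$ may change from line to line.

## 3 Preliminaries

### 3.1 Sequential Adversaries

It is easier to describe an adversary's output than its reversals. Let $\mu\le\kappa<1$. A *rule with cap $\kappa$* generates $Y_1,\dots,Y_N$ in order. At step $t$ it computes a weight $w_t\in[\mu,\kappa]$ from $s_t$, $Y_{<t}$ and fresh randomness. It then draws
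$$Y_t\sim D_p(\theta_ts_tw_t).$$

**Proposition 3.1.** For any law of $S$, every rule has the following properties.

(a) Its output is that of a helpful adversary making $\frac p2\sum_t\mathbb E[\theta_t(w_t-\mu)]$ reversals in expectation.

(b) It can be simulated, without knowledge of $S$, from an input $Z$ with bias $\kappa$ on $S$.

(c) Let $f_t=\{i,j\}$. Run this simulation on an input whose entries touching $i$ or $j$ are i.i.d. $D_p(0)$, independently of the other entries. Then $Y$ is independent of $s_t$.

(d) For a $[0,1]$-valued function $T$, define $a_t=a_t(Y_{<t}):=\mathbb E_{\mathcal Q}[T(Y)Y_t\mid Y_{<t}]$. Then
$$\mathbb E\,T(Y)-\mathbb E_{\mathcal Q}T=\sum_t\mathbb E[\theta_ts_tw_ta_t].\tag{1}$$

*Proof.* (a) When $\theta_t=1$ and $Y_t=s_t$, set $Y_t^\circ=-s_t$ with probability $(w_t-\mu)/(1+w_t)$. In all other cases set $Y^\circ_t=Y_t$. Given $S$, $\sigma$ and all earlier steps, $Y_t^\circ$ has law $D_p(\theta_ts_t\mu)$. So $Y^\circ$ is a planted sample, and $Y$ differs from it only by reversed upsets. The adversary samples $Y$ from its conditional law given $(Y^\circ,S,\sigma)$. The conditional probability of a reversal at step $t$ is $p\theta_t(w_t-\mu)/2$.

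(b) Draw $\sigma$. At step $t$, multiply $Z_t$ by a fresh random sign of mean $s_tw_t/\kappa$.

(c) Condition on $\sigma$ and on the input entries that avoid $i$ and $j$. Each $Y_u$ touching $i$ or $j$ has law $D_p(0)$ whatever the past. The other steps depend on $\sigma$ only through the order of $[n]\setminus\{i,j\}$. Exchanging $\sigma(i)$ and $\sigma(j)$ therefore preserves the law of $Y$, and it changes the sign of $s_t$.

(d) Let $F_t=\mathbb E_{\mathcal Q}[T\mid Y_{\le t}]$. Given $S$, $\sigma$, $w_t$ and the past, $Y_t$ has density $1+\theta_ts_tw_ty$ with respect to $D_p(0)$. So $F_t-F_{t-1}$ has conditional mean $\theta_ts_tw_ta_t$. Sum over $t$. ∎

### 3.2 A Criterion for Hiding

In this subsection we condition on $|S|=\ell$. For a pair $f=\{i,j\}$, let $\mathcal K_f$ be the law of $Z\sim\mathcal K(n,\ell,p,\kappa)$ given $f\subseteq S$. Let $\mathcal K_f^0$ be obtained from it by resampling all entries touching $i$ or $j$ from $D_p(0)$. Put
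$$R:=d\mathcal K_f/d\mathcal K_f^0,$$
and write $\mathbb P^0,\mathbb E^0$ when $Z\sim\mathcal K^0_f$. By symmetry, the law of $R$ does not depend on $f$.

If $R$ is close to $1$, then the data say little about whether two given vertices are members. This is enough to hide the whole community.

**Proposition 3.2 (Hiding criterion).** Let $0<\xi\le1$, $\kappa=(1+\xi)\mu<1$ and $\eta=\xi/8$. Put
$$\delta=\mathbb E^0\big[|R-1|\,\mathbf 1\{|R-1|>\eta\}\big].$$
There is a helpful adversary whose output is within total variation distance $Cn^2\delta/\xi$ of $\mathcal Q$, and which makes at most $p\mu\ell^2\,\mathbb E^0|R-1|$ reversals in expectation.

*Proof.* We define a rule recursively. Its first $t-1$ steps determine the posterior probabilities
$$b^\pm=\mathbb P[\theta_t=1,\ s_t=\pm1\mid Y_{<t}].$$
When $s_t=\pm1$, we use the weight
$$w^\pm=\mu\cdot\min\big\{1+\xi,\ \max\{1,b^\mp/b^\pm\}\big\}.$$
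Thus the order that an observer considers less likely is enforced a little more strictly.

Call step $t$ *balanced* if $\max(b^+,b^-)\le(1+\xi)\min(b^+,b^-)$. The quantity
$$\mathbb E[\theta_ts_tw_t\mid Y_{<t}]=b^+w^+-b^-w^-$$
vanishes at a balanced step, and is always at most $b^++b^-$ in absolute value. Since $|a_t|\le1$, identity (1) gives
$$d_{\mathrm{TV}}(\mathrm{Law}(Y),\mathcal Q)\le\sum_t\mathbb P[\theta_t=1,\ \text{step }t\text{ is unbalanced}].\tag{2}$$

Fix $t$, let $f=f_t$, and generate $Y$ by the simulation of Proposition 3.1(b). Conditioning on $\theta_t=1$ amounts to using the input $Z\sim\mathcal K_f$. Let $E=\{b^+>(1+\xi)b^-\}$, an event determined by $Y_{<t}$. By Proposition 3.1(c), the two probabilities $\mathbb P^0[E,\ s_t=\pm1]$ have a common value $x$. The definition of $\delta$ gives
$$\big|\mathbb P[E,\ s_t=\pm1\mid\theta_t=1]-x\big|\le\eta x+\delta.$$
By the definition of $E$, the probability here with sign $+$ is at least $1+\xi$ times the one with sign $-$. Hence
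$$(1+\eta)x+\delta\ge(1+\xi)\big((1-\eta)x-\delta\big),$$
which forces $x\le5\delta/\xi$. Therefore $\mathbb P[E\mid\theta_t=1]\le14\delta/\xi$. The same bound holds with the signs exchanged, and (2) proves the first claim.

For the second claim, note that $\sum_\pm b^\pm(w^\pm-\mu)\le\mu|b^+-b^-|$. Let $g(Y_{<t})$ be the sign of $b^+-b^-$. Then $\mathbb E^0[s_tg]=0$, so
$$\mathbb E|b^+-b^-|=\mathbb E[\theta_ts_tg]=\mathbb P[\theta_t=1]\,\mathbb E^0[(R-1)s_tg]\le\mathbb P[\theta_t=1]\,\mathbb E^0|R-1|.$$
Sum over $t$ and apply Proposition 3.1(a). ∎

We control $R$ through the overlap of two posterior samples. Let $Z^-$ be the restriction of $Z$ to $[n]\setminus f$. Under both $\mathcal K_f$ and $\mathcal K_f^0$, it has law $\mathcal K(n-2,\ell-2,p,\kappa)$. Let $U,U'$ be independent samples from the posterior of its planted set, and let $\langle\cdot\rangle$ denote the average over them. Write $\partial U$ for the set consisting of $f$ and all pairs joining $f$ to $U$. Put
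$$H=|U\cap U'|,\qquad M=\#\{g\in\partial(U\cap U'):Z_g\ne0\}.$$

**Proposition 3.3.** For an integer $m\ge2$, let $V=\langle(1+m\kappa^2)^M\rangle$. Then
$$\mathbb E^0R^2=\mathbb E(1+p\kappa^2)^{2H+1},\qquad \delta^2\le(\mathbb E^0R^2-1)\big(2^{-m}+\mathbb P^0[V>1+\eta^2/4]\big).$$

*Proof.* We have
$$R=\Big\langle\prod_{g\in\partial U}(1+\kappa Z_g)\Big\rangle.$$
Squaring and averaging over the entries touching $f$ gives the first identity.

Now condition on $Z^-$ and on which entries touching $f$ are nonzero. Under $\mathbb P^0$, the remaining randomness consists of independent uniform signs. The Fourier coefficient of $R$ at a set $F$ of these signs is $\kappa^{|F|}\langle\mathbf 1\{F\subseteq\partial U\}\rangle$. Bonami's inequality [OD14, Chapter 9] states that $\|\sum_Fc_Fz^F\|_m^2\le\sum_F(m-1)^{|F|}c_F^2$. So, conditionally,
$$\|R-1\|_m^2\le\sum_{F\ne\varnothing}(m\kappa^2)^{|F|}\big\langle\mathbf 1\{F\subseteq\partial(U\cap U')\}\big\rangle=V-1.$$
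When $V\le1+\eta^2/4$, Markov's inequality bounds the conditional probability of $|R-1|>\eta$ by $2^{-m}$. Cauchy–Schwarz finishes the proof. ∎

### 3.3 Two Test Statistics

**Proposition 3.4 (A monotone spectral bound).** Suppose $qk\sqrt p\to\infty$. With high probability, every $Y$ obtainable from $Y^\circ$ by reversing upsets satisfies
$$\lambda_{\max}(\mathbf iY)\ge(4/\pi-o(1))\,pqk.$$

*Proof.* Let $r_j\in[\ell]$ be the rank of $j$ within $S$. Use the unit vector from [KSWY24] given by $v_j=\ell^{-1/2}e^{-\mathbf i\pi r_j/\ell}$ on $S$ and $v_j=0$ elsewhere. Then
$$v^*(\mathbf iY)v=\frac2\ell\sum_{i,j\in S:\ r_i<r_j}Y_{ij}\sin\frac{\pi(r_j-r_i)}\ell.$$
All the sines are positive, so reversing an upset increases this sum. For $Y^\circ$, given $(S,\sigma)$, its mean is $p\mu\cot\frac\pi{2\ell}$ and its variance is at most $2p$. Apply Chebyshev's inequality. ∎

**Proposition 3.5 (A stable test of the win counts).** Suppose $np\to\infty$, $pq^2k^2=o(n)$ and $pq^2k^3=\omega(n^{3/2})$. Any adversary reversing at most $cB$ edges in expectation leaves total variation distance at least $\frac12$ from $\mathcal Q$ for large $n$.

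*Proof.* Let $\zeta=(np)^{-1/2}$ and
$$F(Y)=\sum_i\cos\Big(\zeta\sum_jY_{ij}\Big).$$
Changing one pair changes $F$ by at most $4\zeta$, and resampling a pair changes it with probability at most $2p$. By the Efron–Stein inequality, $F$ has variance $O(n^2p\zeta^2)=O(n)$, both under $\mathcal Q$ and under $\mathcal P$ given $(S,\sigma)$.

Put $\phi=1-p+p\cos\zeta$ and $z=p\mu\sin\zeta/\phi$. Then $\phi^{n-1}\to e^{-1/2}$, $z\sim\mu\sqrt{p/n}$ and $kz=o(1)$. A vertex contributes $\phi^{n-1}$ to the mean of $F$ under $\mathcal Q$, and so does a non-member under $\mathcal P$. For typical $\ell$, a member with $a$ members below it and $a'$ above it contributes $\phi^{n-1}$ times
$$\begin{aligned}\operatorname{Re}\big[(1+\mathbf iz)^a(1-\mathbf iz)^{a'}\big]&=(1+z^2)^{(\ell-1)/2}\cos\big((a-a')\arctan z\big)\\&=1-(\tfrac12+o(1))(a-a')^2z^2+O(kz^2).\end{aligned}$$
The sum of $(a-a')^2$ over members is $(\frac13+o(1))k^3$. So planting lowers the mean of $F$ by $(1+o(1))\Delta$, where
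$$\Delta=e^{-1/2}k^3z^2/6=\Theta(\zeta B)=\omega(\sqrt n).$$
For small $c$, Markov's inequality shows that the adversary changes $F$ by at most $\Delta/4$ with probability at least $\frac34$. The event $F\le\mathbb E_{\mathcal Q}F-\Delta/2$ then has probability at least $\frac34-o(1)$, against $o(1)$ under $\mathcal Q$. ∎

## 4 Proofs for Log-Density Setting

### 4.1 Statistical Threshold: Proof of Theorem 1.3

#### 4.1.1 Upper Bound

We search for a coarse ranking that passes a family of monotone checks. Fix a large integer $L$, and put $b=\lfloor(k-k^{2/3})/L\rfloor$. Write $Y(U,W)=\sum_{i\in U,j\in W}Y_{ij}$. A *ladder* is a sequence of disjoint sets $T_1,\dots,T_L$ of size $b$, called tiers, such that
$$Y(U,W)\ge p\mu\big(|U||W|-b^2/L^3\big)\tag{3}$$
whenever $U\subseteq T_a$, $W\subseteq T_{a'}$ and $a<a'$.

The test accepts if a ladder exists. The estimator outputs the vertices of any ladder, ordered by tier and arbitrarily within tiers. If there is no ladder, it outputs the empty set.

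*A ladder exists.* Condition on $(S,\sigma)$ with $\ell$ typical. Let $\mathcal E$ be the event that $Y^\circ$ satisfies (3) for all $U,W\subseteq S$ with $U$ entirely above $W$. By Bernstein's inequality, $\mathcal E$ fails with probability at most $3^{2k}\exp(-c_Lpq^2k^2)=o(1)$. On $\mathcal E$, these inequalities also hold for $Y$, whatever the adversary does. So consecutive blocks of the true ranking form a ladder.

*Every ladder lies mostly in $S$.* Consider a candidate with $u\ge k/L$ non-members. Let $P$ be the number of pairs that join different tiers and contain a non-member. Then
$$P\ge u(L-1)b/2\ge b^2.$$
These pairs split into at most $L^2$ rectangles of the kind appearing in (3). If the candidate is a ladder, the sum of their entries is therefore at least $(1-1/L)p\mu P$.

These entries are i.i.d. $D_p(0)$, and the adversary cannot change them. Since $\mu=o(1)$, Bernstein's inequality bounds the probability of so large a sum by
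$$\exp\big(-(1-o(1))(1-1/L)^3pq^2ku\big)\le\exp\big(-(1+\varepsilon/2)\,u\log(n/k)\big),$$
provided $L$ is large in terms of $\varepsilon$. The number of such candidates is at most
$$\binom nu(L+1)^{\ell+u}=\exp\big(u\log(n/k)+O_L(k)\big).$$
A union bound over candidates and over $u$ shows that, with high probability, every ladder has fewer than $k/L$ non-members. The same calculation with $S=\varnothing$ shows that under $\mathcal Q$ there is no ladder with high probability. This proves robust strong detection.

*Every ladder is nearly correctly ordered.* Work on $\mathcal E$, let $r=\lfloor bL^{-3/2}\rfloor+1$, and fix $a<a'$. We claim that at most $2rb$ pairs of members from $T_a\times T_{a'}$ are inverted. This is clear if either tier has fewer than $r$ members.

Otherwise, let $U$ be the $r$ lowest members of $T_a$, and let $W$ be the $r$ highest members of $T_{a'}$. The ladder condition gives $Y(U,W)>0$. If $W$ were entirely above $U$, then $\mathcal E$ would give $Y(W,U)>0$, a contradiction. So some vertex of $U$ is above some vertex of $W$. Every inverted pair must then meet $U\cup W$, which proves the claim.

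With high probability, the estimator thus has $|\hat S\triangle S|=O(k/L)$ and makes at most $Lb^2+L^2rb=O(k^2/L)$ inversions. The two errors never exceed $k+\ell$ and $k^2$, so the same bounds hold in expectation. None of the failure events depends on the adversary. Letting $L\to\infty$ sufficiently slowly gives robust strong recovery.

#### 4.1.2 Lower Bound

We need to know that, below the threshold, a posterior sample meets the community in hardly more vertices than a random set does.

**Proposition 4.1 (Posterior overlap).** Let $\ell=n^{\beta+o(1)}$ with $\beta\in(0,1)$, and let $\kappa=o(1)$. Suppose that $p\kappa^2\ell\le4(1-\tau)\log(n/\ell)$ for a fixed $\tau\in(0,1)$. Let $(S,Z)\sim\mathcal K(n,\ell,p,\kappa)$, and let $S'$ be a posterior sample given $Z$. For large $n$,
$$\mathbb P[|S\cap S'|=u]\le2e^{-u}\qquad\text{for all }u\ge e^4\ell^2/n.$$

The proof is in Appendix A.1.

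If $\ell$ is not typical, the adversary does nothing. Otherwise it acts as in Proposition 3.2, with $\xi=\varepsilon/4$. All estimates below are uniform over typical $\ell$.

Since $(1+\xi)^2(1-\varepsilon)\le1-\varepsilon/2$, Proposition 4.1 applies to $Z^-$ with $\tau=\varepsilon/3$. Two posterior samples have the same joint law as the planted set and one posterior sample. Hence, for $x\ge0$,
$$\mathbb Ee^{x(2H+1)}\le1+Cx(1+k^2/n)\qquad\text{whenever }x(1+k^2/n)=o(1).\tag{4}$$
Our assumptions give
$$p\kappa^2(1+k^2/n)=O\big(q^2+k\log n/n\big)=n^{-\Omega(1)}.$$
So Proposition 3.3 and (4) yield
$$\mathbb E^0(R-1)^2=O\big(pq^2(1+k^2/n)\big)=o(1).\tag{5}$$

Take $m=\lceil\log^2n\rceil$, so that $m^2\kappa^2=o(1)$. Under $\mathbb P^0$ and given $U,U'$, the count $M$ has law $\mathrm{Bin}(2H+1,p)$. By Jensen's inequality and (4),
$$\mathbb E^0V^m\le\mathbb E^0\big\langle(1+m\kappa^2)^{mM}\big\rangle\le\mathbb E\exp\big(2pm^2\kappa^2(2H+1)\big)\le2.$$
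Therefore $\mathbb P^0[V>1+\eta^2/4]\le2(1+\eta^2/4)^{-m}=n^{-\omega(1)}$. Proposition 3.3 gives $\delta=n^{-\omega(1)}$. Applying Proposition 3.2 and averaging over $\ell$ proves that $d_{\mathrm{TV}}(\mathcal P^{\mathcal A},\mathcal Q)=n^{-\omega(1)}$.

For recovery, condition on a typical $\ell$ and simulate $Y^\circ$ from $Z\sim\mathcal K(n,\ell,p,\kappa)$. By Proposition 4.1,
$$h:=\mathbb E\sum_i\mathbb P[i\in S\mid Z]^2=\mathbb E|S\cap S'|=o(k).$$
Cauchy–Schwarz gives $\mathbb E|\hat S\cap S|\le(h\,\mathbb E|\hat S|)^{1/2}$. Thus
$$\mathbb E|\hat S\triangle S|\ge\ell+\mathbb E|\hat S|-2(h\,\mathbb E|\hat S|)^{1/2}\ge\ell-h=(1-o(1))k.\qquad∎$$

### 4.2 Cost of Hiding: Proof of Theorem 1.4

The hypotheses imply $k\ge\sqrt n$ for large $n$, and $pq^2k^2=o(n)$. By Proposition 3.2 and (5), the expected number of reversals is
$$O\big(pqk^2\cdot\sqrt{pq^2k^2/n}\big)=O(B).$$
The lower bound is Proposition 3.5. ∎

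### 4.3 Computational Threshold: Proof of Theorem 1.6

#### 4.3.1 Upper Bound

The hypothesis says that $pqk\ge n^{\Omega(1)}\sqrt{np}$. Let $X^*$ be the skew-symmetric matrix with entries $\theta_ts_t$. By the matrix Bernstein inequality [Tro12], with high probability
$$\|Y^\circ-p\mu X^*\|\le C\sqrt{np\log n}.$$
The same bound holds for $\|Y\|$ under $\mathcal Q$. So Proposition 3.4 shows that the spectral test achieves robust strong detection.

For recovery, let $\hat X$ maximize $\langle Y,X\rangle$, up to additive error $1$, over skew-symmetric matrices satisfying
$$|X_{ij}|\le1,\qquad\|X\|_1\le(k+k^{2/3})^2,\qquad\|X\|_*\le Ck\log k.$$
This convex program can be solved in polynomial time. The nonzero eigenvalues of $\mathbf iX^*$ are among $\cot\frac{(2a-1)\pi}{2\ell}$, $a\in[\ell]$, each occurring once [KSWY24]. Hence $X^*$ is feasible when $\ell$ is typical.

At a reversed entry we have $Y-Y^\circ=2X^*$. It follows that $\langle Y-Y^\circ,\hat X-X^*\rangle\le0$, and so $\langle Y^\circ,\hat X-X^*\rangle\ge-1$. Therefore
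$$p\mu\langle X^*,X^*-\hat X\rangle\le1+\|Y^\circ-p\mu X^*\|\,\|\hat X-X^*\|_*=o(p\mu k^2).$$
The inner product on the left is the $\ell_1$ error on the support of $X^*$. The constraint on $\|\hat X\|_1$ then leaves only $o(k^2)$ mass off that support. Thus $\|\hat X-X^*\|_1\le\epsilon_n^2k^2$ for some $\epsilon_n\to0$.

Output the indices of the rows of $\hat X$ with $\ell_1$ norm at least $k/2$, ordered by decreasing row sum. All but $\epsilon_nk$ rows have error at most $\epsilon_nk$, and these rows are classified correctly. The member of rank $r$ has row sum $\ell+1-2r$ in $X^*$. So two such rows are ordered correctly when their ranks differ by more than $\epsilon_nk$. Since $|\hat S|=O(k)$ always, the failure event contributes negligibly, and robust strong recovery follows.

#### 4.3.2 Lower Bound

We let an adversary push greedily against the given test. If the test survives, it must be able to guess the order of two members with constant odds, although possibly only on a polynomially rare event. For two non-members such a guess is impossible. The following two facts, proved in Appendices A.2 and A.3, turn this rare difference into a reliable one.

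**Proposition 4.2 (Concentration after noise).** Fix $S$, and let $Z$ have bias $\nu_0$ on $S$. Form $Z'$ by keeping each entry with probability $\rho<\frac12$ and otherwise resampling it from $D_p(0)$. Then $Z'$ has bias $\rho\nu_0$ on $S$. Moreover, if $\varphi(Z')\in[0,1]$ has mean $m>0$, then
$$\mathbb E\big|\mathbb E[\varphi(Z')\mid Z]-m\big|\le2m\sqrt{\rho\log(1/m)}.$$

**Proposition 4.3 (Cloning).** Let $J=O(\log n)$, $p'=\min\{1,Jp\}$ and $\nu=2J\nu_0\le1$. From one sample of $\mathcal K(n,K,p',\nu)$, one can produce in polynomial time $J$ samples of $\mathcal K(n,K,p,\nu_0)$. They have the same planted set as the input and are independent given that set.

Let $T$ be the test. There is a constant $\delta_0>0$ such that, for large $n$ and every $\mathcal A$,
$$\mathbb E_{\mathcal P^{\mathcal A}}T-\mathbb E_{\mathcal Q}T\ge\delta_0.$$
By Theorem 1.3, applied along subsequences, we must have $pq^2k\ge1$ for large $n$. Set
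$$K=\lceil n^{\beta'}\rceil,\quad\kappa=100\mu,\quad\rho=c/\log n,\quad\nu_0=\kappa/\rho,\quad J=\lceil C\log n\rceil.$$
Our input is a sample of $\mathcal K(n,K,p',\nu)$ as in Proposition 4.3. Call its planted set $S_0$.

*Step 1: an adversary against $T$.* At step $t$, estimate the quantity $a_t$ in (1) by an average $\hat a_t$ over $n^8$ random completions of $Y_{<t}$ under $\mathcal Q$. Then $\mathbb E|\hat a_t-a_t|\le n^{-4}$. Use the rule
$$w_t=\begin{cases}\mu&\text{if }s_t\hat a_t\ge0,\\100\mu&\text{otherwise.}\end{cases}$$
Let $g_t^+,g_t^-\in[0,1]$ be the positive and negative parts of $s_t\hat a_t$.

Run this rule with $S$ formed by retaining each element of a uniform $K$-set with probability $k/K$. The laws $\mathrm{Bin}(K,k/K)$ and $\mathrm{Bin}(n,k/n)$ are both within total variation distance $k/K$ of $\mathrm{Poisson}(k)$ [BH84]. So this law of $S$ is within $o(1)$ of its law under $\mathcal P$. By (1),
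$$\mu\sum_t\mathbb E[\theta_t(g_t^+-100g_t^-)]\ge\delta_0-o(1).$$
Put $m_t^\pm=\mathbb E[g_t^\pm\mid\theta_t=1]$. Some $t$ has $m_t^+-100m_t^-\ge\delta_0/n^2$. These means can be estimated to accuracy $n^{-3}$ by simulation, without using the input. So with high probability we find a $t$ satisfying
$$m_t^+-100m_t^-\ge\delta_0/(2n^2).\tag{6}$$
Fix this $t$.

*Step 2: an experiment for a pair.* Given a clone $Z$ and a pair $\{u,v\}$, do the following.

1. Form $Z'$ as in Proposition 4.2. It has bias $\kappa$ on $S_0$.
2. Relabel the vertices by a uniform permutation taking $\{u,v\}$ to $f_t$.
3. Retain both vertices of $f_t$, and retain each other vertex with probability $k/K$. Resample from $D_p(0)$ all entries touching an unretained vertex.
4. Simulate the rule on this input as in Proposition 3.1(b), and output $g_t^+$ and $g_t^-$.

Condition on $S_0$. If $u,v\in S_0$, the set carrying the bias has the law of $S$ in Step 1 given $\theta_t=1$. So the two outputs have means $m_t^\pm$. If $u,v\notin S_0$, Proposition 3.1(c) shows that they have a common mean $m^0$.

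*Step 3: a test for a pair.* Let $\psi^\pm(Z)$ be the conditional means of the outputs given $Z$. Repeating the experiment $n^{10}$ times estimates them within $n^{-4}$, except with exponentially small probability. *Accept* the pair if the estimates satisfy
$$\hat\psi^+\ge2\hat\psi^-+n^{-3}.$$

Apply Proposition 4.2 with $\varphi(Z')$ equal to the conditional mean of an output given $Z'$. For small $c$, if that output has mean $m\ge n^{-4}$, then its $\psi$ lies in $[0.9m,1.1m]$ with probability at least $0.95$. In every case, Markov's inequality gives $\psi\le20m$ with probability at least $0.95$. Hence each of the following holds with probability at least $0.9$.

- If $u,v\in S_0$, then (6) gives $\psi^+-2\psi^-\ge0.9m_t^+-40m_t^-\ge m_t^+/2\gg n^{-3}$. The pair is accepted.
- If $u,v\notin S_0$ and $m^0\ge n^{-4}$, then $\psi^+\le1.1m^0<2\psi^-$. The pair is rejected.
- If $u,v\notin S_0$ and $m^0<n^{-4}$, then $\psi^+\le20n^{-4}$. The pair is rejected.

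*Step 4: recovery.* For each pair, take a majority vote over the $J$ clones. With high probability, the accepted pairs form a graph in which $S_0$ is a clique and its complement is an independent set. Finding some set $\tilde S$ with these two properties is an instance of 2-SAT. Each of $\tilde S\setminus S_0$ and $S_0\setminus\tilde S$ is both a clique and an independent set, so $|\tilde S\triangle S_0|\le2$.

In any one clone, $\sum_{u\in S_0}Z_{uv}$ has mean $p\nu_0(K-1)$ for $v\in S_0$ and mean $0$ otherwise. Since $p\nu_0^2K\ge\log^2n$, Bernstein's inequality puts all these sums within $p\nu_0K/4$ of their means with high probability. Replacing $S_0$ by $\tilde S$ changes each sum by at most $2$. Thresholding at $p\nu_0K/2$ therefore returns $S_0$ exactly.

Finally, suppose that $\beta<\alpha+\frac12\gamma+\frac12$. Choosing $\beta'$ strictly between $\max\{\beta,\frac12\}$ and $\min\{1,\alpha+\frac12\gamma+\frac12\}$ contradicts Conjecture 1.5. ∎

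## 5 Proofs for Extreme Parameter Scalings

### 5.1 Planted Global Ranking: Proof of Theorem 1.7

Under $\mathcal Q$, we have $\lambda_{\max}(\mathbf iY)/\sqrt n\to2$ in probability [KSWY24, Theorem 1.10]. If $q\ge(\frac\pi2+\varepsilon)n^{-1/2}$, Proposition 3.4 gives $\lambda_{\max}(\mathbf iY)/\sqrt n\ge2+4\varepsilon/\pi-o(1)$ with high probability, for every helpful adversary. This proves the first part.

For the second part, apply Section 3.2 with $\ell=n$ and $\xi=1$, so that $\kappa=4q$ and $\eta=\frac18$. Now $U=U'=[n]\setminus f$ and $M=2n-3$. Take $m=\lceil10\log n\rceil$. If $c$ is small enough, then deterministically
$$V\le\exp(32mnq^2)\le1+\eta^2/4.$$
Proposition 3.3 gives $\mathbb E^0(R-1)^2=O(q^2n)$ and $\delta=O(2^{-m/2})=O(n^{-3})$. By Proposition 3.2, the total variation distance is $O(1/n)$, and the expected number of reversals is
$$O(qn^2\cdot q\sqrt n)=O(q^2n^{5/2}).$$
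When $q=\omega(n^{-3/4})$, Proposition 3.5 gives the matching lower bound. ∎

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 4.1

For a vertex set $A$, put $\mathcal L_A=\prod_{f\subseteq A}(1+\kappa Z_f)$, the product being over pairs. The likelihood ratio $\mathcal L$ against i.i.d. $D_p(0)$ entries is the average of $\mathcal L_A$ over all $\ell$-sets. Let $W_u$ be the contribution to this average from sets with $|A\cap S|=u$.

The probability to be bounded is $\mathbb E[W_u/\mathcal L]$. Under the planted law, $\mathbb P[\mathcal L\le e^{-u}]\le e^{-u}$. Since $W_u\le\mathcal L$, for every $r\in(0,1]$ we get
$$\mathbb P[|S\cap S'|=u]\le e^{-u}+\mathbb E(e^uW_u)^r.$$
It remains to bound the last term by $e^{-u}$.

Write $\Lambda=\log(n/\ell)$ and $x=u/\ell$. A uniform $\ell$-set meets $S$ in exactly $u$ vertices with probability
$$h_u\le\binom\ell u(\ell/n)^u\le\exp\big(u(1-\log x-\Lambda)\big).$$
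Given $S$ and the entries inside it, all other factors $1+\kappa Z_f$ are independent with mean $1$. So the conditional mean of $W_u$ is $h_u$ times the average of $\mathcal L_I$ over the $u$-subsets $I$ of $S$.

If $x\le\frac14$, take $r=1$. We have $\mathbb E\mathcal L_I=(1+p\kappa^2)^{\binom u2}\le e^{2\Lambda xu}$, so
$$u^{-1}\log\mathbb E[e^uW_u]\le2-\log x-\Lambda+2\Lambda x.$$
The right side is convex in $x$. It equals $-2+o(1)$ at $x=e^{4-\Lambda}$, and $-\Lambda/2+O(1)$ at $x=\frac14$. So it is at most $-1$ between these points.

If $x>\frac14$, take $r=\tau$. A Taylor expansion gives
$$\mathbb E_{z\sim D_p(0)}(1+\kappa z)^{1+\tau}=1+(\tfrac12+o(1))\tau(1+\tau)p\kappa^2.$$
Raising this to the power $\binom u2$ gives $\mathbb E\mathcal L_I^\tau\le\exp((1+o(1))\tau(1-\tau^2)\Lambda u)$. Apply Jensen's inequality conditionally, and bound the $\tau$-th power of the average by $\sum_I\mathcal L_I^\tau$. Since $\ell<4u$ and $\Lambda\to\infty$,
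$$\mathbb E(e^uW_u)^\tau\le(e^uh_u)^\tau\,2^\ell\,\mathbb E\mathcal L_I^\tau\le\exp\big(-(\tau^3-o(1))\Lambda u\big)\le e^{-u}.\qquad∎$$

### A.2 Proof of Proposition 4.2

The claim about the bias of $Z'$ is immediate. Let $A_f$ and $A'_f$ be the laws of $Z_f$ and $Z'_f$, and let $A$ and $A'$ be their products. Since $A'_f\le(1+\rho)D_p(0)$ pointwise,
$$\mathbb P[Z_f=z\mid Z'_f=z']\ge\frac{1-\rho}{1+\rho}A_f(z)\ge(1-2\rho)A_f(z).$$
So the channel from $Z'$ back to $Z$ has the following description. Choose a set $I$ containing each pair independently with probability $2\rho$. Outside $I$, draw fresh samples from $A_f$. Inside $I$, apply a kernel to each coordinate. This kernel must carry $A'_f$ to $A_f$, because the whole channel does.

Let $\Phi$ have density $\varphi/m$ with respect to $A'$. Then $d_{\mathrm{KL}}(\Phi\,\|\,A')\le\log(1/m)$. Its image $\Psi$ under the channel has density $\mathbb E[\varphi\mid Z]/m$ with respect to $A$. We have
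$$d_{\mathrm{KL}}(\Psi\,\|\,A)\le\mathbb E_I\,d_{\mathrm{KL}}(\Phi_I\,\|\,A'_I)\le2\rho\,d_{\mathrm{KL}}(\Phi\,\|\,A').$$
The first inequality follows from convexity and data processing. The second is Shearer's inequality: expand by the chain rule, and note that conditioning on all earlier coordinates, rather than only those in $I$, can only increase each term. Pinsker's inequality completes the proof. ∎

### A.3 Proof of Proposition 4.3

Treat each entry $z$ separately, and let $p_J=1-(1-p)^J\le p'$. If $z=0$, output $J$ zeros. If $z\ne0$, output $J$ zeros with probability $1-p_J/p'$.

Otherwise, draw $I\subseteq[J]$ by including each index with probability $p$, conditioned on $I\ne\varnothing$. Output zeros outside $I$. On $I$, output signs $y$ whose density with respect to the uniform law is
$$1+\frac z\nu\Big(\prod_{a\in I}(1+\nu_0y_a)-1\Big).$$
This is nonnegative, because the bracket has absolute value at most $(1+\nu_0)^J-1\le\nu$. It can be sampled in polynomial time, since $J=O(\log n)$.

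Given $z\ne0$, the mean of $z$ is $\nu$ inside the planted set and $0$ elsewhere. The averaged density is accordingly $\prod_{a\in I}(1+\nu_0y_a)$ or $1$. The outputs therefore have law $D_p(\nu_0)^{\otimes J}$ or $D_p(0)^{\otimes J}$, as required. ∎

## References

[BB20] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[BBH18] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[BH84] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

[BJ23] G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. COLT, 2023.

[BS95] A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms*, 1995.

[CX16] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

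[DR14] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[EH25] D. Elimelech and W. Huleihel. Robust detection of planted subgraphs in semi-random models. arXiv:2508.02158.

[EMM20] O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA, 2020.

[FK01] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 2001.

[HWX17] B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. *IEEE Trans. Inf. Theory*, 2017.

[KSWY24] D. Kunisky, D. A. Spielman, A. S. Wein and X. Yu. Statistical inference of a ranked community in a directed graph. arXiv:2411.19885.

[Kyl85] A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.

[MPW16] A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? STOC, 2016.

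[MWR18] C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. ALT, 2018.

[NZ20] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. NeurIPS, 2020.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[SV86] M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 1986.

[SW22] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[YCOM24] Y. Yang, A. Chen, L. Orecchia and C. Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445.
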